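\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\EPW}{\mathrm{EPW}}
\newcommand{\JMES}{\mathrm{JMES}_{\alpha,\beta}}
\newcommand{\DJMES}{\Delta\mathrm{JMES}_{\alpha,\beta}}
\newcommand{\RJMES}{\Delta^{\mathrm{R}}\mathrm{JMES}_{\alpha,\beta}}

\begin{document}

\title{\textbf{On the Comparison Theorem for Joint Marginal Expected Shortfall: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
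\maketitle

\begin{abstract}
The joint marginal expected shortfall (JMES) is the expected loss of one entity when both it and a second entity are in distress. Pu, Zhang and Zhang compared the JMES, and its difference and ratio contribution measures, for two bivariate risks whose marginals and copulas may both differ. Their theorem assumes continuous and strictly increasing marginal distribution functions, stochastically increasing dependence in one of the two vectors, and an inequality between the joint tails of the copulas. Its proof rests on four results from the theory of stochastic orders. We give a short proof that needs none of them. After a shift or a change of scale, all three comparisons concern the sign of one function, which for the two contribution measures has to be checked only where the quantile functions meet. The ratio comparison requires the Value-at-Risk of each measured loss to be nonnegative at its stress level. This covers the nonnegative losses implicit in the original proof, and an example shows that the requirement cannot be dropped.

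\medskip\noindent
\textbf{Keywords:} Systemic risk; Joint marginal expected shortfall; Contribution measure; Stochastic orders; Copula.
\end{abstract}

\section{Introduction}

Distress at one financial institution can raise the losses of others, and a measure of systemic risk has to register this effect. The usual approach starts from a stand-alone risk measure and conditions on a stress event.

We first fix notation. For a random variable (r.v.) $Y$ with cumulative distribution function (c.d.f.) $G$, the \emph{Value-at-Risk} at level $p\in(0,1)$ is $\VaR_p[Y]=G^{-1}(p)=\inf\{y:G(y)\ge p\}$, and $\VaR_0[Y]$ is the essential infimum of $Y$. The \emph{Expected Shortfall} is
\[
\ES_p[Y]=\frac1{1-p}\int_p^1G^{-1}(t)\dif t,\qquad p\in[0,1).
\]
Well-known conditional measures include the CoVaR of \citet{AB} and the marginal expected shortfall $\EE[Y\mid X>\VaR_\alpha[X]]$ of \citet{APPR}. Comparisons of such measures by stochastic orders were developed by \citet{SBS} and \citet{DLZ}. \citet{JTY} conditioned on distress of both risks at a common level. \citet{PZZ} allowed two levels and defined the \emph{Joint Marginal Expected Shortfall}
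\begin{equation}\label{eq:jmes}
\JMES[Y|X]=\EE\bigl[Y\mid X>\VaR_\alpha[X],\ Y>\VaR_\beta[Y]\bigr].
\end{equation}

Their main comparison result, Theorem 5.5, concerns two vectors $(X_1,Y_1)$ and $(X_2,Y_2)$ with continuous and strictly increasing marginal c.d.f.'s. One vector is assumed to have stochastically increasing dependence, and the copulas satisfy a tail inequality. The increasing convex, dispersive and excess proportional wealth orders between $Y_1$ and $Y_2$ then order, respectively, the JMES, its difference from $\ES_\beta$ and, for nonnegative losses, its relative difference from $\ES_\beta$. Analogous statements for vulnerability conditional measures appear in \citet{PWZ}.

The only proof of this theorem that we know is the original one. It combines a theorem for a common copula with a theorem for common marginals. The first calls on a separate result for each order: a characterization due to \citet{SR}, Lemma 14 of \citet{SBS} on distorted quantiles, and Theorem 3.25 of \citet{BPRS} on ratios of quantile integrals. The second calls on Lemma 7.1 of \citet{BP}. Relative to that proof, this paper offers the following.
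\begin{enumerate}[(i)]
\item One argument proves all three parts. Its tools are Fubini's theorem and the vanishing of a derivative at an interior minimum. It uses no distortion functions and none of the four results above.
\item The two contribution measures are handled together. A shift or a change of scale makes the benchmarks $\ES_\beta[Y_1]$ and $\ES_\beta[Y_2]$ equal. It then suffices to look at levels where the two quantile functions meet, and at such a level the required inequality can be read off the definition of either order.
\item The sign condition in the ratio comparison is made explicit. We prove that part when $\VaR_\beta[Y_i]\ge0$ for $i=1,2$, and we show that positivity of the benchmarks is not enough.
\end{enumerate}

The ingredients have precedents. The conditional law in Lemma \ref{lem:rep} and the idea of passing through one of the two copulas come from \citet{PZZ}. Our use of Fubini's theorem is the standard argument behind the lemma of \citet{BP} and behind the representation of spectral risk measures as mixtures of ES \citep{Ku,Ac}. Examining an integrated inequality at crossing points is classical for the stop-loss order \citep{KN,Hu}. Normalizing location or scale is how the dilation and Lorenz orders are defined \citep{SS}. The inequalities between tail integrals that we obtain are special cases of results of \citet{So08} and \citet{BPRS}; see also \citet{So09}. What we contribute is the reduction of the whole theorem to these elementary steps.

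Section \ref{sec:prelim} lists the assumptions and definitions, and Section \ref{sec:jmes} describes the three measures. Section \ref{sec:comp} states the theorem and its consequences. Section \ref{sec:ex} contains the example on signs, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

``Increasing'' means nondecreasing, and $x_+=\max\{x,0\}$. Two levels $\alpha,\beta\in[0,1)$ are fixed. We keep the standing assumptions of \citet{PZZ}. Each marginal c.d.f.\ is continuous, and is strictly increasing on the interval where it lies strictly between $0$ and $1$. Each quantile function is therefore continuous and strictly increasing on $(0,1)$. The measures being compared are well defined: the conditioning event in \eqref{eq:jmes} has positive probability, and $\ES_\beta[Y]$ is finite.

\subsection{Stochastic orders}

\begin{definition}\label{def:orders}
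For r.v.'s $Y_1$ and $Y_2$ with quantile functions $q_1$ and $q_2$, we write
\begin{enumerate}[(i)]
\item $Y_1\le_{\rm st}Y_2$ (usual stochastic order) if $\PP(Y_1>y)\le\PP(Y_2>y)$ for all $y$, that is, if $q_1\le q_2$;
\item $Y_1\le_{\rm icx}Y_2$ (increasing convex order) if $\EE[(Y_1-y)_+]\le\EE[(Y_2-y)_+]$ for all $y$;
\item $Y_1\le_{\rm disp}Y_2$ (dispersive order) if $q_1(t)-q_1(p)\le q_2(t)-q_2(p)$ for all $0<p\le t<1$;
\item $Y_1\le_{\rm epw}Y_2$ (excess proportional wealth order) if $\EPW_p[Y_1]\le\EPW_p[Y_2]$ for all $p\in(0,1)$ with $q_1(p)q_2(p)\ne0$, where
\[
\EPW_p[Y_i]=\EE\left[\left(\frac{Y_i-q_i(p)}{q_i(p)}\right)_+\right].
\]
\end{enumerate}
\end{definition}

Since $\EE[\phi(Y_i)]=\int_0^1\phi(q_i(t))\dif t$, the order (i) gives $\EE[\phi(Y_1)]\le\EE[\phi(Y_2)]$ for increasing $\phi$ whenever these expectations exist. The order (iii) is unaffected by shifting $Y_1$, and the order (iv) is unaffected by multiplying $Y_1$ by a positive constant. We denote the \emph{excess wealth} by
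\[
W_p(Y_i)=\EE[(Y_i-q_i(p))_+]=\int_p^1\bigl(q_i(t)-q_i(p)\bigr)\dif t.
\]
Thus $\EPW_p[Y_i]=W_p(Y_i)/q_i(p)$ when $q_i(p)>0$.

\subsection{Copula}

Let $(X,Y)$ have marginal c.d.f.'s $F$ and $G$, and put $U=F(X)$ and $V=G(Y)$. These r.v.'s are uniform on $(0,1)$, and their joint c.d.f.\ is the copula $C$. We write $\overline C(u,v)=\PP(U>u,V>v)$, and call $C$ \emph{symmetric} if $C(u,v)=C(v,u)$ for all $u,v$.

\begin{definition}
$X$ is \emph{stochastically increasing} in $Y$, written $X\uparrow_{\rm SI}Y$, if for each $x$ the function $y\mapsto\PP(X>x\mid Y=y)$ has an increasing version. Equivalently, $t\mapsto\PP(U>u\mid V=t)$ has an increasing version for each $u$.
\end{definition}

\section{JMES risk measures}\label{sec:jmes}

\begin{definition}[\citealp{PZZ}]
The difference and ratio contribution measures attached to \eqref{eq:jmes} are
\begin{align*}
\DJMES[Y|X]&=\JMES[Y|X]-\ES_\beta[Y],\\
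\RJMES[Y|X]&=\frac{\JMES[Y|X]}{\ES_\beta[Y]}-1,
\end{align*}
the second being defined when $\ES_\beta[Y]\ne0$.
\end{definition}

For $a>0$ and real $b$, replacing $Y$ by $aY+b$ leaves $V$ and the conditioning event unchanged, and applies the same affine map to the JMES and the ES. Hence $\DJMES$ is invariant under shifts of $Y$, and $\RJMES$ is invariant under positive changes of scale.

The next lemma rewrites \eqref{eq:jmes} on the uniform scale.

\begin{lemma}\label{lem:rep}
Let $T$ have the law of $V$ given $\{U>\alpha,V>\beta\}$. Then $\JMES[Y|X]=\EE[G^{-1}(T)]$. On $(\beta,1)$, the survival function and the density of $T$ are
\[
\PP(T>t)=\frac{\overline C(\alpha,t)}{\overline C(\alpha,\beta)},\qquad
w(t)=\frac{\PP(U>\alpha\mid V=t)}{\overline C(\alpha,\beta)}.
\]
In particular, $w$ is bounded, and it is increasing if $X\uparrow_{\rm SI}Y$.
\end{lemma}

\section{Comparison results}\label{sec:comp}

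\subsection{Two bivariate risk vectors}

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ satisfy the standing assumptions and have copulas $C_1$ and $C_2$. The condition on the copulas is
\begin{equation}\label{eq:cop}
\frac{\overline C_1(\alpha,t)}{\overline C_1(\alpha,\beta)}\le\frac{\overline C_2(\alpha,t)}{\overline C_2(\alpha,\beta)}\qquad\text{for all }t\in[\beta,1].
\end{equation}
\citet{PZZ} write it as $l_\alpha(t)\ge l_\alpha(\beta)$, where $l_\alpha(t)=\overline C_2(\alpha,t)/\overline C_1(\alpha,t)$. The two forms agree where $\overline C_1(\alpha,t)>0$, and \eqref{eq:cop} is automatic elsewhere.

\begin{theorem}[\citealp{PZZ}, Theorem 5.5]\label{thm:main}
Assume \eqref{eq:cop}, and assume that $X_j\uparrow_{\rm SI}Y_j$ for at least one $j\in\{1,2\}$.
\begin{enumerate}[(i)]
\item If $Y_1\le_{\rm icx}Y_2$, then $\JMES[Y_1|X_1]\le\JMES[Y_2|X_2]$.
\item If $Y_1\le_{\rm disp}Y_2$, then $\DJMES[Y_1|X_1]\le\DJMES[Y_2|X_2]$.
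\item If $Y_1\le_{\rm epw}Y_2$ and $\VaR_\beta[Y_i]\ge0$ for $i=1,2$, then
\[
\RJMES[Y_1|X_1]\le\RJMES[Y_2|X_2].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement of (iii) displays no sign condition, but its proof goes through Theorem 5.4 of \citet{PZZ}, whose proof takes the quantile function to be nonnegative. Part (iii) above covers all nonnegative losses, and also losses that are negative with probability at most $\beta$. Without a sign condition the statement is false, as Example \ref{ex:sign} shows. Parts (i) and (ii) hold for losses of any sign.
\end{remark}

\begin{remark}
The proof uses only levels above $\beta$. In (i) it is enough that $\ES_p[Y_1]\le\ES_p[Y_2]$ for $p\in(\beta,1)$, which is the partial comparison studied by \citet{BMSS}. In (ii) the dispersive order may be weakened to $W_p(Y_1)\le W_p(Y_2)$ for $p\in(\beta,1)$. In (iii) the inequality between the values of $\EPW_p$ is needed only for $p\in(\beta,1)$.
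\end{remark}

When $C_1=C_2$, condition \eqref{eq:cop} holds with equality, and Theorem \ref{thm:main} becomes Theorem 5.1 of \citet{PZZ}, with the sign condition in its ratio part.

\subsection{Paired risks}

The two directions of spillover within one pair can be compared in the same way. The following corollary gives Theorems 4.1, 4.2 and 4.5 of \citet{PZZ}, the last with the sign condition.

\begin{corollary}\label{cor:pair}
Let $(X,Y)$ and $(Y,X)$ satisfy the standing assumptions. Suppose that their copula is symmetric and that $X\uparrow_{\rm SI}Y$.
\begin{enumerate}[(i)]
\item If $X\le_{\rm icx}Y$, then $\JMES[X|Y]\le\JMES[Y|X]$.
\item If $X\le_{\rm disp}Y$, then $\DJMES[X|Y]\le\DJMES[Y|X]$.
\item If $X\le_{\rm epw}Y$, $\VaR_\beta[X]\ge0$ and $\VaR_\beta[Y]\ge0$, then
\[
\RJMES[X|Y]\le\RJMES[Y|X].
\]
\end{enumerate}
\end{corollary}

\section{An example}\label{sec:ex}

The sign condition in Theorem \ref{thm:main}(iii) says that $\PP(Y_i\le0)\le\beta$. We show that this bound cannot be replaced by any larger one, even if the copulas coincide and both benchmarks are positive.

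\begin{example}\label{ex:sign}
Let $0<\alpha<1$ and $0\le\beta<r<1$. Let $(U,V)$ have the Farlie--Gumbel--Morgenstern copula $C(u,v)=uv\{1+(1-u)(1-v)\}$. Then
\[
\PP(U>u\mid V=t)=(1-u)\{1+u(2t-1)\},
\]
so $U\uparrow_{\rm SI}V$, and the density $w$ of Lemma \ref{lem:rep} is strictly increasing. For $c>0$, put $Y^c=(V-r)_+-c\,(r-V)_+$. Each vector $(U,Y^c)$ has copula $C$, and $\PP(Y^c\le0)=r$. Moreover,
\[
\EPW_p[Y^c]=\frac{p^2}{2(r-p)}\quad(p<r),\qquad
\EPW_p[Y^c]=\frac{(1-p)^2}{2(p-r)}\quad(p>r).
\]
These values do not involve $c$. Hence $Y^{c_1}\le_{\rm epw}Y^{c_2}$ for all $c_1,c_2>0$.

Let $a=\int_r^1(t-r)w(t)\dif t$ and $b=\int_\beta^r(r-t)w(t)\dif t$. Let $a_0$ and $b_0$ be the same integrals with $w$ replaced by $1/(1-\beta)$. For $0<c<a_0/b_0$, we have $\ES_\beta[Y^c]=a_0-cb_0>0$ and
\[
\RJMES[Y^c|U]=\frac{a-cb}{a_0-cb_0}-1 .
\]
This is strictly increasing in $c$, because $a/a_0>(1-\beta)w(r)>b/b_0$. The ratio comparison therefore fails for $Y_1=Y^{c_1}$ and $Y_2=Y^{c_2}$ whenever $0<c_2<c_1<a_0/b_0$. For instance, when $\alpha=r=1/2$ and $\beta=0$, the ratio measure is $(1+c)/(3(1-c))$. It equals $1$ at $c_1=1/2$ and $2/3$ at $c_2=1/3$.
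\end{example}

\section{Concluding remarks}\label{sec:end}

Under the dependence assumptions of Theorem \ref{thm:main}, a comparison of two JMES values reduces to a comparison of ES at the levels above $\beta$. Once the benchmarks are equal, only the levels where the two quantile functions meet have to be examined. This is why the three stochastic orders need no separate treatment.

\citet{PZZ} also compare contribution measures built from two stress levels $\alpha_1\le\alpha_2$ of $X$, in their Theorems 4.3, 4.6 and 5.2. Those statements are not special cases of Theorem \ref{thm:main}, and we have not treated them.

\appendix
\section{Proofs of main results}

\subsection{Proof of Lemma \ref{lem:rep}}

\begin{proof}
Almost surely, $Y=G^{-1}(V)$ and the conditioning event in \eqref{eq:jmes} is $\{U>\alpha,V>\beta\}$. This gives $\JMES[Y|X]=\EE[G^{-1}(T)]$. Since $V$ is uniform, for $t\in[\beta,1]$ we have
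\[
\overline C(\alpha,\beta)\,\PP(T>t)=\overline C(\alpha,t)=\int_t^1\PP(U>\alpha\mid V=v)\dif v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $q_i$ for the quantile function of $Y_i$, and put $J_i=\JMES[Y_i|X_i]$ and $e_i=\ES_\beta[Y_i]$. Let $T_i$ and $w_i$ be as in Lemma \ref{lem:rep}. Each $q_i$ is continuous and integrable on $(\beta,1)$, so
\[
D(p)=\int_p^1\bigl(q_2(t)-q_1(t)\bigr)\dif t
\]
is continuous on $[\beta,1]$ and differentiable on $(\beta,1)$.

\medskip\noindent
\underline{If $D\ge0$, then $J_1\le J_2$.}
Condition \eqref{eq:cop} says that $T_1\le_{\rm st}T_2$. Hence $T_1\le_{\rm st}T_j\le_{\rm st}T_2$, whichever value $j$ has. Since $q_1$ and $q_2$ are increasing,
\[
J_2-J_1\ \ge\ \EE[q_2(T_j)]-\EE[q_1(T_j)]=\int_\beta^1\bigl(q_2(t)-q_1(t)\bigr)w_j(t)\dif t .
\]
The density $w_j$ is increasing. So for $s\ge0$, the set $\{t:w_j(t)>s\}$ is an interval with endpoints $p(s)\in[\beta,1]$ and $1$, where $p(s)=1$ if the set is empty. Write $w_j(t)=\int_0^\infty\mathbf 1\{w_j(t)>s\}\dif s$. Fubini's theorem applies because $w_j$ is bounded, and it gives
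\[
J_2-J_1\ \ge\ \int_0^\infty D(p(s))\dif s\ \ge\ 0 .
\]

\medskip\noindent
\underline{Proof of (i).}
For $p\in(\beta,1)$ and $y=q_2(p)$,
\[
\int_p^1(q_1(t)-y)\dif t\le\EE[(Y_1-y)_+]\le\EE[(Y_2-y)_+]=\int_p^1(q_2(t)-y)\dif t .
\]
Thus $D\ge0$ on $(\beta,1)$, and by continuity on $[\beta,1]$.

\medskip\noindent
\underline{Proof of (ii) and (iii).}
In (ii), replace $Y_1$ by $Y_1+e_2-e_1$. In (iii), both $q_i$ are positive on $(\beta,1)$, so $e_1,e_2>0$; replace $Y_1$ by $(e_2/e_1)Y_1$. Neither the hypotheses nor the contribution measure in question is changed. We may therefore assume $e_1=e_2$. The claim is then $J_1\le J_2$, and it suffices to show that $D\ge0$.

Now $D(\beta)=D(1)=0$. If $D$ took a negative value, it would attain a negative minimum at some $p\in(\beta,1)$. There $D'(p)=q_1(p)-q_2(p)=0$, and so
\[
D(p)=\int_p^1\bigl(q_2(t)-q_2(p)\bigr)\dif t-\int_p^1\bigl(q_1(t)-q_1(p)\bigr)\dif t=W_p(Y_2)-W_p(Y_1).
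\]
In (ii), this is nonnegative because the first integrand dominates the second. In (iii), it equals $q_1(p)\bigl(\EPW_p[Y_2]-\EPW_p[Y_1]\bigr)$, which is nonnegative too. In both cases this contradicts $D(p)<0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:pair}}

\begin{proof}
Apply Theorem \ref{thm:main} with $(X_1,Y_1)=(Y,X)$, $(X_2,Y_2)=(X,Y)$ and $j=2$. By symmetry the two vectors have the same copula, so \eqref{eq:cop} holds.
\end{proof}

\end{document}
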